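# Minimization of Quasi M♮-convex Functions with Bounded Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a function on a bounded subset of $\mathbb Z^n$ *$k$-substitutable* if relaxing the upper bounds of a box raises at most $k$ of the slack coordinates of its minimizer, and symmetrically for lower bounds (ties are broken lexicographically). This holds whenever the exchange axiom of semi-strictly quasi M♮-convex functions fails for at most $k$ indices per pair of points. The minimizer cut property is lost already at $k=1$. We prove nevertheless that, for fixed $k$ and given one feasible point, minimization reduces in polynomial time to minimization in at most $18k+7$ variables, whatever the shape of the effective domain. For fixed $k$ this gives a polynomial algorithm for set functions and a pseudo-polynomial algorithm in general. It gives a polynomial algorithm on the lattice if the function also satisfies the weak exchange axiom and its domain is M♮-convex or is described by a given polytope. The exponent of $n$ in the reduction is linear in $k$, and this order is optimal.

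## 1 Introduction

This paper concerns functions that are semi-strictly quasi M♮-convex up to a bounded number of exceptions.

Let $N=\{1,\dots,n\}$, let $\chi_i$ be the $i$th unit vector, and put $\chi_0=0$ and $x(N)=\sum_i x(i)$. We write $\operatorname{supp}^+(x)$ and $\operatorname{supp}^-(x)$ for the sets of positive and negative coordinates of $x$. The number of coordinates in which $x$ and $y$ differ is denoted by $\operatorname{dist}(x,y)$. Throughout, $f:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ has a nonempty bounded effective domain $\operatorname{dom}f$. Algorithms are given a point $x_0\in\operatorname{dom}f$ and an integer $L\ge2$ that bounds the $\ell_\infty$-diameter of $\operatorname{dom}f$.

The function $f$ is *M♮-convex* [6] if for all $x,y\in\operatorname{dom}f$ and $i\in\operatorname{supp}^+(x-y)$, some $j\in\operatorname{supp}^-(x-y)\cup\{0\}$ satisfies
$$f(x)+f(y)\ge f(x')+f(y'),\qquad x'=x-\chi_i+\chi_j,\quad y'=y+\chi_i-\chi_j. \tag{1.1}$$
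The quasi-convex versions of this notion [2, 7, 8] retain only an ordinal consequence of (1.1):
$$f(x')<f(x),\quad\text{or}\quad f(y')<f(y),\quad\text{or}\quad \big(f(x')=f(x)\text{ and }f(y')=f(y)\big). \tag{1.2}$$
We consider two axioms, where $k\ge0$ is an integer.

> **(SSQM♮[k])** For all $x,y\in\operatorname{dom}f$ and all but at most $k$ indices $i\in\operatorname{supp}^+(x-y)$, some $j\in\operatorname{supp}^-(x-y)\cup\{0\}$ satisfies (1.2).
>
> **(SSQM♮w)** For all distinct $x,y\in\operatorname{dom}f$, some distinct $i\in\operatorname{supp}^+(x-y)\cup\{0\}$ and $j\in\operatorname{supp}^-(x-y)\cup\{0\}$ satisfy (1.2).

The case $k=0$ defines *semi-strictly (s.s.) quasi M♮-convex* functions, and the second axiom is its known weak version [3, 7, 9]. The parameter $k$ interpolates between "every index" and "some index". The exceptional indices may depend on $(x,y)$, so they cannot be guessed in advance.

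Murota and Shioura [8] showed that an s.s. quasi M♮-convex function with an M♮-convex domain can be minimized in $O(n^4(\log L)^2)$ time. They also showed that the geodesic and proximity properties fail for this class. Their algorithm, like those for M-convex functions [13, 14, 15], relies on the minimizer cut property. We shall see that a single exceptional index destroys this property too.

Our aim is to show that efficient minimization survives. We prove this under a hypothesis on minimizers alone. For $x,y\in\operatorname{dom}f$, write $x\prec y$ if $f(x)<f(y)$, or if $f(x)=f(y)$ and $x$ is lexicographically smaller than $y$. A box $[\ell,u]\subseteq\mathbb Z^n$, possibly with infinite bounds, is *feasible* if it meets $\operatorname{dom}f$. In that case $z(\ell,u)$ denotes the $\prec$-least point of $[\ell,u]\cap\operatorname{dom}f$. Put $x^*=z(-\infty,+\infty)$.

We call $f$ **$k$-substitutable** if the following hold for every feasible box $[\ell,u]$ and $x=z(\ell,u)$.

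> **(U)** If $u'\ge u$ and $y=z(\ell,u')$, then at most $k$ indices satisfy both $x(i)<u(i)$ and $x(i)<y(i)$.
>
> **(L)** If $\ell'\le\ell$ and $y=z(\ell',u)$, then at most $k$ indices satisfy both $x(i)>\ell(i)$ and $x(i)>y(i)$.

If $-f$ is a utility function, (U) says that a larger supply raises the demand for at most $k$ of the goods that were already in surplus.

The main result is Theorem 2.7. For fixed $k$, minimizing a $k$-substitutable function reduces in polynomial time to minimizing it in $18k+7$ variables at a time. It follows that the polynomial solvability proved in [8] extends from $k=0$ to every fixed $k$, for functions that satisfy (SSQM♮w) and have an M♮-convex domain (Corollary 2.9). To our knowledge, no algorithm polynomial in $n$ was known under (SSQM♮[k]) for any $k\ge1$.

For $k=0$, (U) is the classical substitutability, or persistence, of choice functions [1]. Its connection with quasi M♮-concavity is studied in [2, 9], and duality for ordinally concave set functions is studied in [3]. Other relaxations behave differently. Roughgarden, Talgam-Cohen and Vondrák [12] showed that demand cannot be computed with subexponentially many value queries when a valuation is only pointwise close to gross substitutes. Nguyen and Vohra [10] bound the size of an elementary change in demand, whereas (U) and (L) place no bound on how far a coordinate moves.

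Our algorithm combines Shioura's domain reduction [13] with the weighting method used for searching with lies [5, 11]. The new ingredient is a procedure that finds $3k+1$ coordinate cuts at a prescribed point, of which at most $k$ are wrong.

## 2 Properties on Minimization of $k$-Substitutable Functions

From now on $k$ is fixed, and constants in $O(\cdot)$ may depend on it. Evaluating $f$ or comparing two of its values takes unit time.

### 2.1 Substitutability

**Proposition 2.1.** *A function satisfying (SSQM♮[k]) is $k$-substitutable.*

*Proof.* Since $x'-x=-(y'-y)\ne0$, one of these two vectors is lexicographically negative. Hence (1.2) implies
$$x'\prec x\quad\text{or}\quad y'\prec y. \tag{2.1}$$
Let $i$ be an index counted in (U), and let $j\in\operatorname{supp}^-(y-x)\cup\{0\}$. Then $y-\chi_i+\chi_j\in[\ell,u']$ and $x+\chi_i-\chi_j\in[\ell,u]$, so neither move is an improvement with respect to $\prec$. Thus $i$ is exceptional for the pair $(y,x)$. In the same way, every index counted in (L) is exceptional for $(x,y)$. ∎

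In the next two examples the complementary coordinates vary from point to point.

**Example 2.2.** On a finite box, let
$$f(x)=g(x)+\min_{J\subseteq N,\ |J|\le p}\varphi_J(x|_J), \tag{2.2}$$
where $g$ is separable convex and the $\varphi_J$ are arbitrary real functions. Let $J_x$ and $J_y$ attain the minimum at $x$ and $y$. Every $i\in\operatorname{supp}^+(x-y)\setminus(J_x\cup J_y)$ satisfies (1.1) with $j=0$. Hence $f$ satisfies (SSQM♮[2p]). ∎

**Example 2.3.** Now let $g$ in (2.2) be any M♮-convex function with domain in $\{0,1\}^n$. This covers a gross substitutes valuation together with a bonus for one package of at most $p$ items, under arbitrary prices. We claim that $f$ is $4p$-substitutable.

After adding a small linear term that implements the tie-breaking, we may assume that $f$ and $g$ are injective on their domain. Let $a$ minimize $g$ on a box $B$, and let $b$ minimize it on the face $B'$ where coordinate $i$ has the other value. By (1.1) there is a vector $d$ with at most two nonzero entries such that $a+d\in B'$, $b-d\in B$, and $g(a+d)+g(b-d)\le g(a)+g(b)$. This forces $b=a+d$.

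The minimizer of $f$ on a box minimizes $g$ on a face obtained by fixing at most $p$ coordinates. So on every feasible box the minimizers of $f$ and $g$ differ in at most $2p$ coordinates. Since $g$ is $0$-substitutable, and (U) and (L) each involve two minimizers, the claim follows. ∎

### 2.2 Optimality Condition by Local Optimality

For an s.s. quasi M♮-convex function, optimality can be checked by the moves $\chi_j-\chi_i$ [8, Theorem 2.3]. This fails for $k=1$, because every function of one variable satisfies (SSQM♮[1]). It is enough, however, to consider moves of arbitrary length in a bounded number of coordinates.

**Theorem 2.4.** *Let $f$ be $k$-substitutable and $x\in[\ell,u]\cap\operatorname{dom}f$. Then $x=z(\ell,u)$ if and only if no $y\in[\ell,u]\cap\operatorname{dom}f$ satisfies $y\prec x$ and $\operatorname{dist}(x,y)\le2k+2$.*

The proof is in Section 3.1.

### 2.3 Minimizer Cut Property

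For an s.s. quasi M♮-convex function, a steepest move $x\mapsto x-\chi_i+\chi_j$ from a non-minimizer, with $i,j\in N$, certifies a minimizer $y$ with $y(i)<x(i)$ and $y(j)>x(j)$ [8, Theorem 2.9]. This does not extend to $k=1$, even under the weak axiom.

**Example 2.5.** On $\{0,1,2\}^2$ let $P=\{x\mid x(2)=0\text{ or }x(1)=2\}$. Define $f(x)=4-x(1)-x(2)$ on $P$, and $f(x)=5-x(1)+x(2)$ off $P$.

Of any two distinct points, one has an improving unit step toward the other. If both lie on the path $P$, this is clear. If $x\notin P$, the steps $\chi_1$ and $-\chi_2$ improve $x$. If neither leads toward $y$, then $y\notin P$, and one of these steps leads from $y$ toward $x$. Hence (SSQM♮w) holds. It implies (SSQM♮[1]) when $n=2$.

The steepest move from $(0,1)$ leads to $(1,0)$ and lowers the second coordinate. But the unique minimizer is $(2,2)$. ∎

We replace the minimizer cut by the following notion. An **approximate cut at $m\in\mathbb Z^n$** consists of a set $I$ of $3k+1$ indices and one of the two lists of claims
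$$x^*(i)<m(i)\quad(i\in I),\qquad\text{or}\qquad x^*(i)>m(i)\quad(i\in I),$$
such that at most $k$ claims on the list are false.

A **subproblem of size $q$** asks for $z(\ell,u)$, given a box with at most $q$ non-fixed coordinates and a point of $\operatorname{dom}f$ in that box.

**Theorem 2.6.** *Let $f$ be $k$-substitutable. For any $m\in\mathbb Z^n$, we can find either $x^*$ or an approximate cut at $m$ by solving $O(n^{21k+9}\log L)$ subproblems of size $18k+7$.*

The vector $m$ need not belong to $\operatorname{dom}f$. The proof occupies Sections 3.2 and 3.3.

### 2.4 Reduction to a Bounded Number of Variables

Since a claim may be false, we discount the values it excludes instead of deleting them.

**Algorithm** WeightedDomainReduction

- **Step 0:** For each $i\in N$, give weight $w_i(t):=1$ to every integer $t$ with $|t-x_0(i)|\le L$.
- **Step 1:** For each $i$, choose $m(i)$ so that $\{t\le m(i)\}$ and $\{t\ge m(i)\}$ each carry at least half of the total weight of $w_i$.
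- **Step 2:** Apply Theorem 2.6 to $m$. If it finds $x^*$, output $x^*$ and stop.
- **Step 3:** For each $i\in I$, halve $w_i(t)$ for all $t$ excluded by the claim on $x^*(i)$. Go to Step 1.

**Theorem 2.7.** *Let $k$ be fixed, and let $f$ be $k$-substitutable with an arbitrary bounded effective domain. Given $x_0$ and $L$, the algorithm finds a minimizer of $f$ by solving $O(n^{21k+10}(\log L)^2)$ subproblems of size $18k+7$. Its remaining work is polynomial in $n$, $\log L$ and the encoding length of $x_0$.*

The proof is in Section 3.4. Solving each subproblem by enumeration gives the first consequence.

**Corollary 2.8.** *For fixed $k$, a $k$-substitutable function can be minimized with $(nL)^{O(k+1)}$ evaluations, given $x_0$ and $L$. In particular, it can be minimized in polynomial time if $\operatorname{dom}f\subseteq\{0,1\}^n$.*

Under the weak axiom the subproblems can be solved by bisection, as shown in Section 3.5. A set is called M♮-convex if its indicator function, with values $0$ and $+\infty$, is M♮-convex.

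**Corollary 2.9.** *Let $k$ be fixed, and let $f$ be a $k$-substitutable function satisfying (SSQM♮w). Suppose that $x_0$ and $L$ are given.*

*(i) If $\operatorname{dom}f$ is M♮-convex, then $f$ can be minimized in polynomial time, with $O(n^{21k+10}(\log L)^{18k+10})$ evaluations.*

*(ii) If $\operatorname{dom}f$ is the set of integer points of a polytope given by rational inequalities, then $f$ can be minimized in time polynomial in the input length.*

The exponents in Theorem 2.7 and Corollary 2.8 have the right order in $k$.

**Example 2.10.** Let $k\ge1$, and let $v\in\{0,\dots,L\}^n$ have exactly $k$ nonzero entries. On $\{0,\dots,L\}^n$ put $f_v(v)=-1$ and $f_v(x)=x(N)$ for $x\ne v$, and take $x_0=0$. If $x\ne v$, then every $i\in\operatorname{supp}^+(x-y)$ satisfies $f_v(x-\chi_i)<f_v(x)$. If $x=v$, then $|\operatorname{supp}^+(x-y)|\le k$. So $f_v$ satisfies (SSQM♮[k]).

Until $v$ itself is queried, all answers agree with the function $x(N)$. Finding $v$ with probability $1/2$ therefore takes at least $\frac12\binom nkL^k-1$ evaluations.

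Now restrict the construction to $\{0,1\}^n$. A subproblem of size $q$ contains at most $2^q$ points of the domain, and its answer agrees with that for $x(N)$ unless it contains $v$. For any fixed $q$, therefore, $\Omega(n^k)$ subproblems are necessary. ∎

## 3 Proofs

Put
$$D=\operatorname{dom}f,\qquad b=3k+1,\qquad r=8k+3,\qquad q=2r+2k+1=18k+7.$$
For $y\le u$, the *slack set* is $\operatorname{sl}(y,u)=\{i\mid y(i)<u(i)\}$.

Sections 3.1–3.4 use only that $\prec$ is a total order on $D$ satisfying (U) and (L). The reflection $x\mapsto-x$ exchanges these two conditions. Every statement about upper bounds therefore has a mirror image about lower bounds.

### 3.1 Optimality Condition by Local Optimality

Relaxing one lower bound can raise many coordinates of a minimizer. The following construction, which we call a *sweep*, prevents this by lowering the upper bounds as it proceeds.

Let $y\in D\cap[\ell,u]$, let $R=\operatorname{sl}(y,u)$, and write $N\setminus R=\{j_1,\dots,j_p\}$. For $0\le t\le p$, let $\ell_t$ agree with $\ell$ on $R\cup\{j_1,\dots,j_t\}$ and with $u$ elsewhere. Put $u_0=u$ and $y_0=z(\ell_0,u_0)$. For $t\ge1$ put
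$$y_t=z(\ell_t,u_{t-1}),\qquad u_t(i)=\begin{cases}u(i)&(i\in R),\\ y_t(i)&(i\notin R).\end{cases}$$

**Lemma 3.1.** *The sweep is well defined and has the following properties.*

*(i) We have $u=u_0\ge\dots\ge u_p\ge\ell$, $y_t=z(\ell_t,u_t)$ and $\operatorname{sl}(y_t,u_t)\subseteq R$. In particular, $y_p=z(\ell,u_p)$.*

*(ii) We have $\operatorname{dist}(y,y_0)\le|R|$, $\operatorname{dist}(u_{t-1},u_t)\le k+1$ and $\operatorname{dist}(y_{t-1},y_t)\le|R|+k+1$.*

*Proof.* The box defining $y_0$ contains $y$ and fixes all coordinates outside $R$. Inductively, the box defining $y_t$ contains $y_{t-1}$, and $y_t\in[\ell_t,u_t]\subseteq[\ell_t,u_{t-1}]$. This proves (i) and the first bound in (ii).

Suppose that $j\notin R\cup\{j_t\}$ and $y_t(j)\ne y_{t-1}(j)$. Then
$$y_{t-1}(j)=u_{t-1}(j)>y_t(j)\ge\ell_t(j)=\ell_{t-1}(j).$$
By (L), applied to $[\ell_{t-1},u_{t-1}]$ and $\ell'=\ell_t$, there are at most $k$ such indices. The other two bounds follow. ∎

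*Proof of Theorem 2.4.* Only sufficiency needs proof. Let $y=z(\ell,u)$, and suppose that $\operatorname{supp}^+(y-x)$ contains a set $R$ of $k+1$ indices. Let $\bar u$ agree with $u$ on $R$ and with $x$ elsewhere, and sweep $[\ell,\bar u]$ from $x$.

Each point of the sweep is no worse than its predecessor and differs from it in at most $2k+2$ coordinates. By the assumption on $x$, all these points equal $x$, and all the upper bounds equal $\bar u$. Hence $x=z(\ell,\bar u)$. When $\bar u$ is relaxed to $u$, all $k+1$ indices of $R$ are counted in (U), a contradiction.

Thus $|\operatorname{supp}^+(y-x)|\le k$, and by symmetry $|\operatorname{supp}^-(y-x)|\le k$. So $\operatorname{dist}(x,y)\le2k$, which forces $x=y$. ∎

For the algorithm we may assume $n>q$, since otherwise the whole problem is one subproblem. A **test** of a box $[\ell,u]$ from a *witness* $y\in D\cap[\ell,u]$ has two steps.

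1. Compute the $\prec$-least $y'\in D\cap[\ell,u]$ with $\operatorname{dist}(y,y')\le q$.
2. Check by Theorem 2.4 whether $y'=z(\ell,u)$. If so, return $y'$. Otherwise report failure.

A test uses at most $2n^q$ subproblems of size $q$. It succeeds exactly when $\operatorname{dist}(y,z(\ell,u))\le q$. By Lemma 3.1, a sweep with $|R|\le r$ can be carried out with at most $n+1$ tests.

### 3.2 Minimizers with Many Slack Coordinates

Call $u$ *feasible* if the box $[-\infty,u]$ is feasible. For such $u$ write
$$z(u)=z(-\infty,u),\qquad \sigma(u)=\operatorname{sl}(z(u),u).$$
If $v\le u$, every $i\in\sigma(v)\setminus\sigma(u)$ satisfies $z(v)(i)<v(i)\le u(i)=z(u)(i)$. So (U) gives
$$|\sigma(v)\setminus\sigma(u)|\le k\qquad\text{for all feasible }v\le u. \tag{3.1}$$

Call a feasible $u$ *light* if $|\sigma(u)|<r$, and *heavy* if $|\sigma(u)|>r+k$. The slack coordinates of a heavy vector would give many cuts, but a test may fail to find its minimizer. The next lemma overcomes this.

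**Lemma 3.2.** *Suppose we are given a heavy $u$ and a point $y\in D$ with $y\le u$ and $|\operatorname{sl}(y,u)|\le r$. With $O(n^2+n\log L)$ tests we can find a feasible $v\le u$ with $|\sigma(v)|\ge r$, together with $z(v)$.*

*Proof.* To *examine* a vector $v$ means to test $[-\infty,v]$ from a witness with at most $r+k+1$ slack coordinates. If $v$ is not heavy, this witness is within distance $(r+k+1)+(r+k)=q$ of $z(v)$. So an examination has one of three outcomes:

- it fails, and then $v$ is heavy;
- it returns $z(v)$, and $v$ is light;
- it returns $z(v)$, and $|\sigma(v)|\ge r$.

We examine only vectors below the given $u$, and we stop as soon as the third outcome occurs.

We maintain $u$ and $y$ as in the statement. We also maintain a set $C\subseteq N$, initially empty, such that
$$\text{for each }i\in C\text{ there is a light vector }w\ge u-\chi_i. \tag{3.2}$$
This property implies
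$$C\cap\sigma(v)=\emptyset\qquad\text{for every heavy }v\le u. \tag{3.3}$$
Indeed, if $i\in C\cap\sigma(v)$, then $z(v-\chi_i)=z(v)$, so $|\sigma(v-\chi_i)|\ge r+k$. The vector $w$ in (3.2) satisfies $w\ge v-\chi_i$. Then (3.1) gives $|\sigma(w)|\ge r$, although $w$ is light.

One iteration proceeds as follows. Let $R=\operatorname{sl}(y,u)$, and let $\ell$ equal $u$ on $C\setminus R$ and $-\infty$ elsewhere. Sweep $[\ell,u]$ from $y$. All the resulting vectors $u_t$ agree with $u$ on $C\cup R$.

The last vector $u_p$ is not heavy. If it were, (3.3) would give $z(u_p)\in[\ell,u_p]$, so $z(u_p)=y_p$ and $\sigma(u_p)\subseteq R$, contrary to $|R|\le r$. We examine $u_p$ from $y_p$. Unless we stop, $u_p$ is light.

Join $u_0,u_1,\dots,u_p$ by a decreasing path of unit steps, treating the coordinates in a fixed order on each section. Outside $R$ the vectors $u_t$ agree with points of $D$, so the path has length at most $nL$. A vector $v$ on the section from $u_{t-1}$ to $u_t$ can be examined from $y_t$, because $|\operatorname{sl}(y_t,v)|\le r+k+1$ by Lemma 3.1.

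The path begins at a heavy vector and ends at a light one. Bisection therefore either stops, or finds consecutive vectors $v$ and $v-\chi_i$ that are heavy and light, respectively. Here $i\notin C$, since the path is constant on $C$. Set
$$u:=v,\qquad y:=z(v-\chi_i),\qquad C:=C\cup\{i\}.$$
The new $y$ has at most $(r-1)+1=r$ slack coordinates with respect to the new $u$. Property (3.2) holds for $i$, and it persists for the earlier indices because $u$ has not increased.

Every completed iteration enlarges $C$, so we stop within $n+1$ iterations. Each iteration uses $O(n+\log(nL))$ tests. ∎

### 3.3 Minimizer Cut Property

Fix $m\in\mathbb Z^n$. For a feasible $v$ put
$$I(v)=\{i\mid z(v)(i)<\min(v(i),m(i))\}.$$
By (U) with $u'=+\infty$, all but at most $k$ indices $i\in I(v)$ satisfy $x^*(i)\le z(v)(i)<m(i)$. Hence any $b$ elements of $I(v)$ form an approximate cut at $m$.

**Lemma 3.3.** *Suppose we are given $u$ and $y\in D$ with $y\le u$ and $|\operatorname{sl}(y,u)|\le r$, and that*
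$$|\sigma(v)\cap\operatorname{supp}^+(u-m)|\le r-b=5k+2\qquad\text{for every feasible }v\le u. \tag{3.4}$$
*Then either one test returns $z(u)$ and we have $|I(u)|\le3k$, or $O(n^2+n\log L)$ tests yield an approximate cut at $m$.*

*Proof.* Test $[-\infty,u]$ from $y$. If the test succeeds, we know $I(u)$, and we have a cut unless $|I(u)|\le3k$.

If it fails, $u$ is heavy, and Lemma 3.2 supplies $v\le u$ and $z(v)$ with $|\sigma(v)|\ge r$. By (3.4), at least $b$ indices $i\in\sigma(v)$ satisfy $v(i)\le u(i)\le m(i)$. These indices belong to $I(v)$. ∎

*Proof of Theorem 2.6.* We maintain a point $c\in D$, initially $x_0$, and write
$$S(c)=\operatorname{supp}^+(c-m),\qquad T(c)=\operatorname{supp}^-(c-m).$$
We stop as soon as Lemma 3.3 or its mirror image yields a cut.

**Phase 1: making $S(c)$ and $T(c)$ small.** Suppose that $|T(c)|\ge b$, and choose $R\subseteq T(c)$ with $|R|=b$. Let $\ell=\min(c,m)$ componentwise, and let $\bar u$ equal $m$ on $R$ and $c$ elsewhere. Then $\operatorname{sl}(c,\bar u)=R$. Sweep $[\ell,\bar u]$ from $c$, and let $u$ and $y=z(\ell,u)$ be its final vectors. Since $\ell\le u\le\bar u$ and $u=m$ on $R$,
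$$\operatorname{supp}^+(u-m)\subseteq S(c),\qquad \operatorname{supp}^-(u-m)\subseteq T(c)\setminus R. \tag{3.5}$$

Every $j\in\operatorname{supp}^+(u-m)$ satisfies $y(j)=u(j)>\ell(j)$. By (L) with $\ell'=-\infty$, at most $k$ of these indices lie in $\sigma(u)$. By (3.1), at most $2k$ of them lie in $\sigma(v)$ for any feasible $v\le u$. Thus (3.4) holds. Also $\operatorname{sl}(y,u)\subseteq R$, so Lemma 3.3 applies.

Unless we obtain a cut, we obtain $c'=z(u)$ with $|I(u)|<b$. If $c'(i)<m(i)$, then either $i\in I(u)$ or $u(i)=c'(i)<m(i)$. So (3.5) gives
$$S(c')\subseteq S(c),\qquad T(c')\subseteq(T(c)\setminus R)\cup I(u).$$
Replacing $c$ by $c'$ therefore decreases $|T(c)|$ and does not enlarge $S(c)$.

We repeat this step until $|T(c)|\le3k$. We then repeat its mirror image until $|S(c)|\le3k$ as well. There are at most $2n$ steps, each using $O(n)$ tests unless it yields a cut.

**Phase 2: descent with $|S(c)|,|T(c)|\le3k$.** By Theorem 2.4, either $c=x^*$ and we stop, or we find $c_1\prec c$ with $\operatorname{dist}(c,c_1)\le2k+2$. This costs no more than the bound for one test. In the second case,
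$$|S(c_1)|\le5k+2,\qquad \operatorname{dist}(c_1,m)\le8k+2.$$

Let $u$ equal $+\infty$ on $S(c_1)$ and $m$ elsewhere. Then (3.4) holds, and $|\operatorname{sl}(c_1,u)|=\operatorname{dist}(c_1,m)\le r$. Unless Lemma 3.3 yields a cut, it returns $c_2=z(u)\preceq c_1$ with $|I(u)|\le3k$. Since $u\ge m$, we have $T(c_2)=I(u)$. Moreover $S(c_2)\subseteq S(c_1)$, so $\operatorname{dist}(c_2,m)\le8k+2$.

Next let $\ell$ equal $-\infty$ on $T(c_2)$ and $m$ elsewhere. The mirror image of Lemma 3.3 applies with witness $c_2$. Unless it yields a cut, it returns $c_3=z(\ell,+\infty)\preceq c_2$ with $|S(c_3)|\le3k$ and $T(c_3)\subseteq T(c_2)$. We set $c:=c_3$ and repeat Phase 2.

The point $c_3$ is determined by the set $T(c_2)$, which has at most $3k$ elements. Since $c_3\prec c$, no such set occurs twice. Hence Phase 2 is completed at most $(n+1)^{3k}$ times.

The expensive alternative of Lemma 3.3 occurs at most once. In total we use $O(n^2+n\log L+n^{3k})$ tests, and hence $O(n^{21k+9}\log L)$ subproblems. ∎

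### 3.4 Weighted Domain Reduction Algorithm

*Proof of Theorem 2.7.* Let $W_i=\sum_t w_i(t)$, and consider
$$\Phi=\prod_{i\in N}\frac{w_i(x^*(i))}{W_i}.$$
Initially $\Phi=(2L+1)^{-n}$, and $\Phi\le1$ always.

The claims in an approximate cut are strict inequalities. By the choice of $m(i)$, each claim excludes at least half of $W_i$. Step 3 therefore multiplies $W_i$ by at most $3/4$ for each of the $3k+1$ indices in $I$. It halves at most $k$ of the numerators. So it multiplies $\Phi$ by at least
$$2^{-k}\left(\frac43\right)^{3k+1}=\frac43\left(\frac{32}{27}\right)^k\ge\frac43.$$
Thus Step 3 is executed at most $n\log_{4/3}(2L+1)$ times. Theorem 2.6 now gives the stated number of subproblems.

After $h$ iterations, each $w_i$ is a step function with at most $h+1$ pieces and with values in $\{1,2^{-1},\dots,2^{-h}\}$. The medians can therefore be computed exactly in polynomial time. The paths in Lemma 3.2 are stored by their sections, so they too require only polynomial time. ∎

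### 3.5 Subproblems under the Weak Exchange Axiom

*Proof of Corollary 2.9.* Consider a subproblem on a box $B$ with $d\le q$ non-fixed coordinates. Let $y$ be its solution, and let $i$ be a non-fixed coordinate. Whenever the slice $\{x\in D\cap B\mid x(i)=t\}$ is nonempty, let $a_t$ be its $\prec$-least point.

Suppose that $t<y(i)$. Apply (SSQM♮w) and (2.1) to $a_t$ and $y$. The move from $y$ stays in $B$, so it cannot improve $y$. Hence the move from $a_t$ improves $a_t$. It must leave the slice, and it leads toward $y$, so it enters slice $t+1$. Thus $a_{t+1}\prec a_t$. The case $t>y(i)$ is symmetric.

Consequently the nonempty slices form an interval, and $a_t$ improves strictly as $t$ approaches $y(i)$. Bisection, comparing $a_t$ with $a_{t+1}$, reduces the subproblem to $O(\log L)$ subproblems of size $d-1$. It remains to find the ends of the interval, and a point in any prescribed nonempty slice.

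In case (ii), these are integer programs in at most $q$ variables. They are solvable in polynomial time by Lenstra's theorem [4].

In case (i), we use the standard greedy method. The set $D\cap B$ is M♮-convex. Equivalently, after appending the coordinate $x(0)=-x(N)$, it has the following exchange property [6, Chapter 4]: for any two of its points and any coordinate in which the first is larger, there is a coordinate in which the first is smaller such that exchanging one unit keeps both points in the set.

Suppose we want to raise coordinate $i$ of a known point to $t$. Let $j$ run once through $0$ and the other non-fixed coordinates. For each $j$, move along $\chi_i-\chi_j$ as far as possible in $D\cap B$ without passing $t$. The feasible step lengths form an interval by the exchange property, so this takes $O(d\log L)$ evaluations in all.

Suppose that the final point $w$ has $w(i)<t$, and that some point of $D\cap B$ has a larger $i$th coordinate than $w$. The exchange property gives a $j$ with $w'=w+\chi_i-\chi_j\in D\cap B$. Let $v$ be the point reached at the end of the turn of $j$. With coordinate $0$ appended, $v-w'$ is positive at $j$ and negative only at $i$. Hence $v+\chi_i-\chi_j\in D\cap B$, contradicting the maximality of that move.

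The method therefore reaches slice $t$ or the last nonempty slice. Lowering coordinate $i$ is symmetric. The number $E_d$ of evaluations for a subproblem of size $d$ satisfies $E_0=1$ and
$$E_d=O(\log L)\cdot(E_{d-1}+d\log L).$$
So $E_q=O((\log L)^{q+1})$. Both statements now follow from Theorem 2.7. ∎

## 4 Concluding Remarks

### 4.1 Remarks on Substitutability

Neither (U) nor (L) can be omitted. Consider the function $f_v$ of Example 2.10 on $\{0,1\}^n$, now with an arbitrary $v\ne0$. On a feasible box its minimizer is $v$ if the box contains $v$, and $\max(\ell,0)$ otherwise. Hence (L) holds with $k=0$. Yet finding $v$ takes $\Omega(2^n)$ evaluations. Reflection gives the same conclusion for (U).

Conditions (U) and (L) allow many bounds to be relaxed at once. Requiring them only when a single bound is relaxed gives, for $k\ge1$, a larger class. It contains all sums of functions on disjoint groups of $k$ variables. Our proof uses (3.1) for arbitrary $v\le u$, and we do not know whether Theorem 2.7 extends to this larger class.

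### 4.2 Connection with the Weak Exchange Axiom

Every function on a bounded domain is $n$-substitutable. As $k$ grows, the classes in Corollary 2.9(i) therefore exhaust the functions that satisfy (SSQM♮w) on a bounded M♮-convex domain.

These include all injective functions on $\{0,1\}^n$ that have a unique local minimum on every face. Such functions induce the acyclic unique sink orientations of the cube. Finding the sink requires $\exp(\Omega(\log^2n))$ queries when only the orientation is visible [16]. This suggests that some bound on $k$ is needed even under the weak axiom.

Example 2.10 does not satisfy (SSQM♮w) in general, so we make no optimality claim for the exponents in Corollary 2.9. The constants have not been optimized, and for $k=0$ the algorithm of [8] is much faster.
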